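# Linear Programming with costs on the matrix entries: the trade-off between time and accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear programs with nonnegative variables and costs, in which $k$ matrix entries can be moved within independent intervals at a cost proportional to the displacement. A randomized repetition of Serafini's two-phase method reaches relative error $\varepsilon$ in time $(1+1/\varepsilon)^k$ times a polynomial. Under the randomized Strong Exponential Time Hypothesis we prove that, for every fixed rational $\varepsilon>0$, no algorithm has a base below $1+1/(e\varepsilon)$. Moreover, error $O(k/\log k)$ is attainable in randomized polynomial time, whereas error $o(k/\log k)$ is not, under the randomized Exponential Time Hypothesis.

**Keywords:** linear programming, variable data, hardness of approximation, exponential time hypothesis.

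## 1. INTRODUCTION

In blending and diet models the planner may choose some constraint coefficients within given intervals. Serafini [15] showed that two phases solve such a model if the variables are nonnegative and the intervals are independent. One linear program, of the kind introduced by Oettli and Prager [13], gives the variables, and the matrix is recovered afterwards. He also showed that the model becomes NP-hard when the entries carry costs of their own.

Here we ask how well the model with costs can be approximated. Suppose that $k$ entries are priced and all costs are nonnegative. One can split a budget at random among these entries, shrink each interval to what its share can pay for, and run the two phases. Up to a polynomial factor, $(1+1/\varepsilon)^k$ trials give relative error $\varepsilon$. Our main results say that little can be gained over this procedure. They assume the randomized forms of the Exponential Time Hypothesis (ETH) and of its strong version (SETH) [10].

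- Under SETH, for every fixed rational $\varepsilon>0$, small or large, the base $1+1/\varepsilon$ cannot be lowered below $1+1/(e\varepsilon)$, where $e=2.718\ldots$
- Under ETH, error $o(k/\log k)$ cannot be guaranteed in polynomial time. The procedure guarantees any fixed positive multiple of $k/\log k$.
- Under ETH, for fixed $0<\alpha<1$, error $k^\alpha$ cannot be guaranteed in time $2^{o(k^{1-\alpha})}$ times a polynomial. The procedure needs $2^{O(k^{1-\alpha})}$.

Exact optimization over a single matrix parameter is already NP-hard; see Matsui [12] and the recent paper [5]. For a fixed number of linear ratios there are approximation schemes based on grids [7], and our upper bound is a variant of that idea.

The model contains the search for a sparsest nonnegative solution: add a row $\sum_j a_jx_j=0$ with $a_j\in[0,1]$ and charge $1-a_j$. Strong inapproximability results for sparse solutions and related problems can be found in [1], [2] and [4], and an $O(n/\log n)$ approximation for a related problem in [3]. However, even hardness within $k^{1-\eta}$ for all $\eta>0$ would not give the order of the threshold or the base of the exponential. Nearly tight trade-offs between time and ratio are known for independent set [6].

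The closest result we know of is in [8]. For monotone subset problems on $k$ elements given by a membership oracle, the optimal base for ratio $1+\varepsilon$ is $1+\varepsilon^\varepsilon/(1+\varepsilon)^{1+\varepsilon}$. Our lower bound concerns explicitly given instances. It is also larger for every $\varepsilon$, since $(1+1/\varepsilon)^{1+\varepsilon}>e$. Thus, under SETH, $k$ priced entries are strictly harder to approximate than any such subset problem with a polynomial membership test.

No PCP theorem or gap hypothesis is used. The idea of creating a gap by encoding witnesses so that a cheap solution contains few of them comes from Umans [16], and hashing serves a related purpose in Marx [11]. Our encoding is a multilevel concatenation in the sense of Blokh and Zyablov, used for list decoding in [9]. Our consistency constraints resemble the bivariate low-degree test [14].

Section 2 defines the problem and gives the upper bound, and Section 3 illustrates it. Sections 4 and 5 provide two tools. Section 6 contains the transformation from satisfiability, from which Section 7 derives the lower bounds.

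## 2. PROBLEM STATEMENT

Let $a_1,\dots,a_k$, $k\ge1$, be specified entries of the matrix $A$. Entry $a_i$ has a price $d_i>0$ and a preferred value $\bar a_i$ in its interval $[a_i^-,a_i^+]$. For rational data with $c\ge0$ the problem is

$$v^*=\inf\Big\{cx+\sum_{i=1}^k d_i|a_i-\bar a_i| \;:\; Ax=b,\ x\ge0,\ A^-\le A\le A^+\Big\}.\tag{1}$$

If the sum is dropped, the method of [15] applies. Its first phase solves

$$\min\{cx: A^-x\le b\le A^+x,\ x\ge0\},\tag{2}$$

whose feasible points are exactly the $x$ that satisfy $Ax=b$, $x\ge 0$ for some admissible $A$. Its second phase finds such an $A$. In particular, feasibility of (1) can be tested in polynomial time.

We say that an algorithm has *error* $\varepsilon$ if, given a feasible instance and a rational $\delta>0$, it returns with probability at least $2/3$ a feasible pair $(x,A)$ and its cost, and this cost is at most $(1+\varepsilon)v^*+\delta$. The term $\delta$ is needed because the infimum may be zero and unattained. We write $L$ for the input length, including $\varepsilon$ and $\delta$.

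Logarithms are binary, and $|u|$ is the sum of the components of a nonnegative vector $u$. We treat uniform choices from finite sets as exact, since simulating them with fair coins changes the probabilities negligibly.

**Theorem 1:** *For every rational $\varepsilon>0$, error $\varepsilon$ can be achieved in time $(1+1/\varepsilon)^{k}$ times a polynomial in $L$ and $1/\varepsilon$.*

**Proof:** Let $T=\lceil 2k^2(1+1/\varepsilon)\rceil$. Call *budget* any number $B=p2^j$, with $p,j$ integer and $T\le p<2T$, such that

$$\delta/4\le B\le\delta/2+(1+\varepsilon)\sum_i d_i(a_i^+-a_i^-).$$

There are $O(TL)$ budgets. A trial with budget $B$ draws $u$ uniformly from $\{u\in\mathbb Z_+^k:|u|=T\}$, adds the bounds $d_i|a_i-\bar a_i|\le Bu_i/T$ to the intervals, and runs the two phases. We make $\lceil6(1+1/\varepsilon)^{k-1}\rceil$ trials per budget and return the cheapest pair found.

Fix a feasible pair $(x^*,A^*)$ of cost at most $v^*+\delta/(2+2\varepsilon)$. Put $w_i=d_i|a_i^*-\bar a_i|$ and $B^*=\max\{(1+\varepsilon)|w|,\delta/2\}$. Some budget satisfies $B^*/(1+1/T)\le B\le B^*$. If a trial with this budget has $u_i\ge\lceil w_iT/B\rceil$ for all $i$, then $x^*$ is feasible in its first phase. The resulting pair costs at most $cx^*+B\le(1+\varepsilon)v^*+\delta$.

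Let $S=\sum_i\lceil w_iT/B\rceil$. Then

$$\frac ST\le\frac{|w|}B+\frac kT\le\frac1{1+\varepsilon}+\frac{2k}T,\qquad\text{so}\qquad 1-\frac ST\ge\Big(1-\frac1k\Big)\frac{\varepsilon}{1+\varepsilon}.$$

Hence a trial has the required property with probability

$$\binom{T-S+k-1}{k-1}\Big/\binom{T+k-1}{k-1}\ge\Big(1-\frac ST\Big)^{k-1}\ge\frac1e\Big(1+\frac1\varepsilon\Big)^{1-k}.$$

All trials with this budget fail with probability at most $e^{-6/e}<1/3$. ■

## 3. AN EXAMPLE

Consider minimizing $a_1+a_2$ subject to

$$a_1x_1=1,\qquad a_2x_2=4,\qquad x_1+x_2=1,\qquad x\ge0,\qquad 0\le a_1,a_2\le20.$$

The optimum is $9$, at $a=(3,6)$. Take $\varepsilon=1/9$ and, ignoring the discretization, split a budget of $10$ as $(u,10-u)$. The first phase is feasible when $1/u+4/(10-u)\le1$, that is, for $2\le u\le5$.

The proof of Theorem 1 counts only the splits $3\le u\le4$, which dominate the optimum and form a fraction $\varepsilon/(1+\varepsilon)$ of all splits. In this example the other successful splits make the search easier. We now build instances where no algorithm can save much.

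## 4. ENTRIES THAT MEASURE A SUPPORT

Let $Q=\{\xi\in\mathbb R^N_+:D\xi=f\}$, where $D$ and $f$ have entries in $\{0,\pm1\}$. Suppose that $Q\subseteq[0,1]^N$ and $0\notin Q$. Give each variable $\xi_v$ a *demand* $w^v\in\{0,\dots,H\}^k$, where $H\ge1$ is an integer. Define

$$u_i(\xi)=\max\{w_i^v:\xi_v>0\},\qquad \omega=\min_{\xi\in Q}|u(\xi)|.$$

Each maximum can be imitated by one variable entry. With $G=2kHN(N+1)!$, consider

$$\begin{aligned}\min\quad&\textstyle\sum_i a_i\\ &D\xi=f\\ &x_i=\textstyle\sum_v G^{w_i^v}\xi_v&& i=1,\dots,k\\ &a_ix_i=\textstyle\sum_v w_i^v\,G^{w_i^v}\xi_v&& i=1,\dots,k\\ &\xi\ge0,\quad x\ge0,\quad 0\le a_i\le H.\end{aligned}\tag{3}$$

This is an instance of (1) with $c=0$ and unit linear costs on the entries, the type of cost considered in [15]. No row or column contains two variable entries. The instance can be written in time polynomial in $k$, $H$ and the dimensions of $D$.

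**Theorem 2:** *Problem (3) is feasible if and only if $Q\neq\emptyset$. In that case $\omega-1/2\le v^*\le\omega$.*

**Proof:** Each $\xi\in Q$ determines $x_i>0$. It then determines $a_i$ as a weighted average of the numbers $w_i^v$ with $\xi_v>0$. Thus $0\le a_i\le u_i(\xi)$, which gives the first statement and the upper bound.

By Carathéodory's theorem, $\xi\ge\xi'/(N+1)$ for some vertex $\xi'$ of $Q$. By Cramer's rule, the positive components of $\xi'$ are at least $1/N!$. Writing $u=u(\xi')$, we get $x_i\ge G^{u_i}/(N+1)!$. Moreover,

$$(u_i-a_i)x_i=\sum_v(u_i-w_i^v)G^{w_i^v}\xi_v\le NHG^{u_i-1},$$

because only terms with $w_i^v\le u_i-1$ can be positive. Therefore $a_i\ge u_i-1/(2k)$, and $\sum_ia_i\ge|u|-1/2\ge\omega-1/2$. ■

## 5. COUNTING THE DEMANDS WITHIN A BUDGET

For $1\le s\le h$, let $W(h,s,H)$ be the set of vectors $w\in\mathbb Z_+^h$ with $|w|=H$ and exactly $s$ positive components.

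**Theorem 3:** *Suppose that $H\ge2s^2$ and $\rho H\ge2s^2$. If $u\in\mathbb Z_+^h$ and $|u|\le(1+\rho)H$, then the fraction of vectors $w\in W(h,s,H)$ with $w\le u$ is at most $4H\rho^s/\binom hs$.*

**Proof:** Encode such a $w$ by writing, for $i=1,\dots,h$, first $u_i-w_i$ zeros and then, if $w_i>0$, a one. Given $u$, the string can be decoded from left to right. Indeed, component $i$ contributes either $u_i$ zeros, or fewer than $u_i$ zeros followed by a one.

The string has $|u|-H$ zeros and $s$ ones. So the number of $w\le u$ is at most $(\rho H+s)^s/s!$. On the other hand,

$$|W(h,s,H)|=\binom hs\binom{H-1}{s-1}\ge\binom hs\frac{(H-s)^s}{H\,s!}.$$

The claim follows from $(1+s/(\rho H))^s\le e^{1/2}<2$ and $(1-s/H)^s\ge1/2$. ■

This already shows that no better choice of splits exists in Theorem 1. Fix $\varepsilon=p/p'$ with $p,p'$ positive integers, and let $H=2p'k^2$. Suppose that a family of vectors of sum at most $(1+\varepsilon)H$ dominates every vector of $\mathbb Z^k_+$ of sum $H$. By Theorem 3, its size is at least

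$$\max_{1\le s\le k}\frac{\binom ks\varepsilon^{-s}}{4H}\ge\frac{(1+1/\varepsilon)^k-1}{4Hk}.$$

The next section deals with arbitrary algorithms, which are free to inspect the constraints.

## 6. THE TRANSFORMATION

A $q$-CNF formula is a conjunction of distinct nonempty clauses, each with at most $q$ literals. For an infeasible instance we put $v^*=+\infty$.

**Theorem 4:** *There is an absolute constant $C$ with the following property. Fix integers $q\ge3$ and $t\ge\max\{q,8\}$, and let $\gamma=1/(20t^32^t)$. Let $n$ be a multiple of $t^3$, sufficiently large in terms of $q$ and $t$. Let $\varepsilon=p/p'$ with positive integers $p,p'\le2^{\gamma n}$, and put $\beta=1+1/(e\varepsilon)$.*

*A randomized algorithm transforms any $q$-CNF formula with $n$ variables, in time $2^{Cn/t}$, into an instance (3) and an integer $K$ such that*

$$n\le k\log\beta\le(1+3/t)\,n.\tag{4}$$

*If the formula is satisfiable, then $v^*\le K$. Otherwise $v^*\ge(1+\varepsilon)K+1/2$ with probability at least $0.99$.*

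**Proof:** The $k$ entries will form $t$ blocks of $h$ entries. An assignment will be encoded by one symbol per block, and each symbol will have a random demand of sum $H$. A cheap point of $Q$ can use only a few symbols in each block, and this will allow us to extract a satisfying assignment from it.

*Step 1: parameters.* We have $2^{-\gamma n}/e\le\log\beta\le1+\gamma n$, so $t\log\beta\le n/(2t)$ for large $n$. Hence we can compute an integer $h$ with

$$(1+2/t)\,n\le th\log\beta\le(1+3/t)\,n,$$

and it satisfies $h\le2^{2\gamma n}$. Put

$$k=th,\qquad H=2p'h^2,\qquad K=tH,\qquad\Lambda=22Hh+n.$$

Then (4) holds. For large $n$ we have $\Lambda\le2^{8\gamma n}$, and therefore

$$t^5\Lambda^{2^{t+1}}<2^{n/t^3}.\tag{5}$$

For $\ell=1,\dots,t$ define

$$\rho_\ell=\frac{\varepsilon t}{t-\ell+1},\qquad I_\ell=\log\Big(\binom hs\rho_\ell^{-s}\Big),$$

where $s\in\{0,\dots,h\}$ is chosen to maximize $\sum_\ell I_\ell$. Note that $I_1\ge\dots\ge I_t$. Since

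$$\prod_\ell\rho_\ell=\frac{(\varepsilon t)^t}{t!}\le(e\varepsilon)^t\qquad\text{and}\qquad\sum_{j=0}^h\binom hj(e\varepsilon)^{-j}=\beta^h,\tag{6}$$

we obtain

$$\sum_\ell I_\ell\ge th\log\beta-t\log(h+1)\ge(1+1/t)\,n.$$

In particular $s\ge1$. Bernoulli's inequality gives $1+1/\varepsilon\le\beta^e$, and so

$$I_1\le h\log(1+1/\varepsilon)\le eh\log\beta\le4n/t.$$

The integers $\max\{0,\lfloor I_\ell t^2/n\rfloor\}$ are nonincreasing and have sum at least $t^2$. By lowering some of them we get integers $m_\ell$ with

$$4t\ge m_1\ge\dots\ge m_t\ge0,\qquad\sum_\ell m_\ell=t^2,\qquad m_\ell\,n/t^2\le I_\ell\ \text{ whenever } m_\ell>0.\tag{7}$$

*Step 2: encoding the assignments.* Let $F$ be the field with $2^{n/t^3}$ elements, and let $R$ be the space of polynomials over $F$ of degree less than $t$. An element of $R$ represents $n/t^2$ bits, so we identify assignments with vectors $z\in R^{t^2}$. For a vector $y$ of polynomials and $\sigma\in F$, let $y(\sigma)$ be the componentwise evaluation. Two distinct vectors over $R$ agree at fewer than $t$ points $\sigma$.

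A *view* is a matrix $V$ over $F$ with $t^2$ columns, together with a set $S_V$ of allowed values for $Vz$. Note that $(Vz)(\sigma)=V(z(\sigma))$. We use two kinds of views, all with at most $4t$ rows.

For each clause, the *clause view* selects the components of $z$ that contain its variables. The allowed values are those that satisfy the clause.

To define the *block views* $V_1,\dots,V_t$, put $r_i=\#\{\ell:m_\ell\ge i\}$ for $i=1,\dots,m_1$. Then $1\le r_i\le t$ and $\sum_ir_i=t^2$, so we may index the components of $z$ as $z_{i,\nu}$ with $0\le\nu<r_i$. Choose distinct $\alpha_1,\dots,\alpha_t\in F$ and set

$$(V_jz)_i=\sum_{\nu<r_i}\alpha_j^\nu\,z_{i,\nu},\qquad i=1,\dots,m_1.$$

Every element of $R^{m_1}$ is allowed in a block view, and we call these elements *symbols*. The *$\ell$-tail* of a symbol consists of its components $i>m_\ell$. For these components $r_i\le\ell-1$. Lagrange interpolation gives two facts, both of which are identities between matrices over $F$.

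(a) The $\ell$-tail of $V_jz$ is a linear function of the values of any $\ell-1$ other block views.

(b) There are matrices $E_j$ such that $\sum_{j=1}^tE_jV_j$ is the identity.

*Step 3: the random demands.* For each symbol $y$ choose $\psi(y)\in W(h,s,H)$ uniformly and independently. Call $\psi$ *good* if the following holds for every $\ell$, every $\ell$-tail and every $u\in\{0,\dots,H\}^h$ with $|u|\le(1+\rho_\ell)H$: at most $\Lambda$ symbols $y$ with that tail satisfy $\psi(y)\le u$.

Fix $\ell$, the tail and $u$. If $m_\ell=0$, only one symbol has that tail. Otherwise at most $2^{I_\ell}$ symbols do, by (7). Theorem 3 applies because $H\ge 2h^2$ and $\rho_\ell H\ge\varepsilon H\ge2h^2$. It shows that each of these symbols satisfies $\psi(y)\le u$ with probability at most $4H2^{-I_\ell}$. The probability that at least $\Lambda$ of them do is thus at most

$$(4H)^\Lambda/\Lambda!\le(4eH/\Lambda)^\Lambda\le2^{-\Lambda}.$$

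There are at most $t\,2^{4n/t}(H+1)^h\le2^{n+Hh}$ choices of $\ell$, tail and $u$. So $\psi$ is good with probability at least $1-2^{-21Hh}>0.99$.

*Step 4: the instance.* The polytope $Q$ has a nonnegative variable $\lambda_V(y)$ for each view $V$ and each $y\in S_V$. It also has a nonnegative variable $\mu_\sigma(g)$ for each $\sigma\in F$ and $g\in F^{t^2}$. Its equations are

$$\sum_g\mu_\sigma(g)=1,\qquad\sum_{y\in S_V:\ y(\sigma)=g'}\lambda_V(y)=\sum_{g:\ Vg=g'}\mu_\sigma(g),\tag{8}$$

for all $\sigma$, all views $V$ and all vectors $g'$ over $F$ of the appropriate length. They make every $\mu_\sigma$ and every $\lambda_V$ a probability distribution, so $Q$ satisfies the assumptions of Section 4.

The demand of $\lambda_{V_j}(y)$ is $\psi(y)$ in block $j$ and zero in the other blocks. All other variables have zero demand. For large $n$, the numbers of variables and equations, as well as $k$ and $H$, are at most $2^{5n/t}$. Hence the instance (3) can be built in time $2^{Cn/t}$ with $C$ absolute.

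If $z$ satisfies the formula, concentrate each $\lambda_V$ on $Vz$ and each $\mu_\sigma$ on $z(\sigma)$. This gives a point $\xi\in Q$ with $|u(\xi)|=tH$. So $v^*\le K$ by Theorem 2.

For the converse, assume that $\psi$ is good and that some $\xi\in Q$ has $|u(\xi)|\le(1+\varepsilon)K$. Steps 5–7 show that the formula is then satisfiable. This suffices: $\omega$ and $(1+\varepsilon)K$ are integers, so for an unsatisfiable formula either $Q$ is empty or $\omega\ge(1+\varepsilon)K+1$, and Theorem 2 applies.

*Step 5: linear relations pass to small supports.* Let $T_V$ be the support of $\lambda_V$ at $\xi$, and write $T_j=T_{V_j}$. Suppose that $PV=\sum_{j\in J}P_jV_j$ for a view $V$ and matrices $P,P_j$ over $F$. Let

$$Y=\Big\{\sum_{j\in J}P_jy_j:\ y_j\in T_j\Big\}.$$

We claim that

$$t\,|Y|<|F|\quad\Longrightarrow\quad Py\in Y\ \text{ for all }y\in T_V.\tag{9}$$

Suppose that $y\in T_V$ and $Py\notin Y$. Since $t|Y|<|F|$, there is a $\sigma$ at which $Py$ differs from every element of $Y$. By (8), some $g$ has $\mu_\sigma(g)>0$ and $Vg=y(\sigma)$. Again by (8), for each $j$ there is $y_j\in T_j$ with $V_jg=y_j(\sigma)$. But then $(Py)(\sigma)=PVg=\big(\sum_jP_jy_j\big)(\sigma)$, a contradiction.

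*Step 6: the supports are small.* Split $u(\xi)$ into blocks $u^1,\dots,u^t$, and renumber the blocks so that $|u^1|\le\dots\le|u^t|$. Facts (a) and (b) do not depend on the numbering. Each $T_j$ is nonempty, so the excesses $|u^j|-H$ are nonnegative. Their sum is at most $\varepsilon tH$. Therefore

$$|u^\ell|-H\le\frac{\varepsilon tH}{t-\ell+1}=\rho_\ell H.\tag{10}$$

Every $y\in T_\ell$ has $\psi(y)\le u^\ell$. As $\psi$ is good, $T_\ell$ contains at most $\Lambda$ symbols with any given $\ell$-tail.

Let $\pi_\ell=|T_1|\cdots|T_\ell|$. We show by induction that $\pi_\ell\le\Lambda^{2^\ell-1}$. The 1-tail is empty, so $\pi_1\le\Lambda$. For $\ell\ge2$, apply (9) to relation (a) with $V=V_\ell$ and $J=\{1,\dots,\ell-1\}$. Here $|Y|\le\pi_{\ell-1}$, so the hypothesis of (9) follows from (5). Thus the symbols in $T_\ell$ have at most $\pi_{\ell-1}$ different $\ell$-tails. It follows that $\pi_\ell\le\Lambda\pi_{\ell-1}^2\le\Lambda^{2^\ell-1}$.

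*Step 7: a satisfying assignment.* Let $Z=\{\sum_jE_jy_j:y_j\in T_j\}$, so that $|Z|\le\Lambda^{2^t}$. For each clause view we have $V=\sum_jVE_jV_j$ by (b). Hence (5) and (9) give $T_V\subseteq VZ$.

At most $t^2|Z|$ polynomials occur as components of elements of $Z$. By (5) we have $t(t^2|Z|)^2<|F|$, so there is a $\sigma$ at which these polynomials all take different values. Take any $g$ with $\mu_\sigma(g)>0$. By (8) there are $y_j\in T_j$ with $y_j(\sigma)=V_jg$. The vector $z=\sum_jE_jy_j$ lies in $Z$, and $z(\sigma)=g$ by (b).

Let $V$ be a clause view. By (8), some $y\in T_V$ has $y(\sigma)=Vg=(Vz)(\sigma)$. Since $V$ only selects components, both $y$ and $Vz$ consist of components of elements of $Z$. The choice of $\sigma$ then gives $Vz=y\in S_V$. So $z$ satisfies every clause. ■

## 7. LOWER BOUNDS

We use both hypotheses for randomized algorithms with bounded error probability. ETH states that, for some $\kappa>0$, satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $O(2^{\kappa n})$. SETH states that for every $\kappa<1$ there is a $q$ such that the same holds for $q$-CNF formulas.

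An algorithm with error at most $\varepsilon$ on the instances of Theorem 4 decides satisfiability as follows. Add dummy variables so that $t^3$ divides $n$, and apply the transformation. If (2) is infeasible, answer no. Otherwise run the algorithm with $\delta=1/4$, and answer yes if and only if the reported cost is at most $(1+\varepsilon)K+1/4$. A majority vote over a constant number of runs gives bounded error probability. Only the reported cost is used, so the bounds below also hold for estimating $v^*$.

**Theorem 5:** *Assume SETH. For every rational $\varepsilon>0$ and every $\theta$ with $1\le\theta<1+1/(e\varepsilon)$, no algorithm for (1) has error $\varepsilon$ and running time $\theta^kL^{O(1)}$.*

**Proof:** Let $\kappa=\log\theta/\log\beta<1$. By (4), such an algorithm would decide $q$-CNF satisfiability in time

$$2^{\kappa(1+3/t)n+C'n/t}$$

for large $n$, where $C'$ is independent of $q$ and $t$. For each $q$, a sufficiently large $t$ makes this at most $2^{(1+\kappa)n/2}$. This contradicts SETH. ■

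In particular, under SETH, within the time $(1+1/\varepsilon)^kL^{O(1)}$ in which the repeated two-phase method reaches error $\varepsilon$, no algorithm reaches a fixed error below $\varepsilon/e$.

**Theorem 6:** *Let $k\ge2$, and let $\eta>0$ and $0<\alpha<1$ be fixed rationals.*

*(i) Error $\eta k/\log k$ can be achieved in polynomial time. Under ETH, error $o(k/\log k)$ cannot.*

*(ii) Error $k^\alpha$ can be achieved in time $2^{O(k^{1-\alpha})}L^{O(1)}$. Under ETH, it cannot be achieved in time $2^{o(k^{1-\alpha})}L^{O(1)}$.*

**Proof:** The upper bounds follow from Theorem 1 and $(1+1/\varepsilon)^k\le e^{k/\varepsilon}$, with $\varepsilon=\eta k/\lceil\log k\rceil$ and $\varepsilon=\lfloor k^\alpha\rfloor$ respectively.

For the lower bounds take $q=3$ and fix any $t\ge8$. For integer $\varepsilon\ge1$ we have $1/(e\varepsilon)\le\log\beta\le1/\varepsilon$, so (4) gives

$$n\varepsilon\le k\le4n\varepsilon.$$

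In case (i) choose $\varepsilon=\lfloor2^{\gamma n}\rfloor$. Then $\log k\ge\gamma n$, and so $k/\log k\le4\varepsilon/\gamma$. An error that is $o(k/\log k)$ is therefore at most $\varepsilon$ for large $n$.

In case (ii) choose $\varepsilon=\lceil(4n)^{\alpha/(1-\alpha)}\rceil$. Then $k^\alpha\le(4n)^\alpha\varepsilon^\alpha\le\varepsilon$ and $k^{1-\alpha}=O(n)$.

In both cases the supposed algorithm decides 3-CNF satisfiability in time $2^{C'n/t+o(n)}$, with $C'$ independent of $t$. Since $t$ is arbitrary, this contradicts ETH. ■

The factor $e$ between Theorems 1 and 5 enters through (6) and (10). A solution may spread its excess cost unevenly over the blocks, and our encoding allows for the worst excess at every rank at once. We do not know whether this factor can be removed.

## 8. REFERENCES

[1] AMALDI, E. AND V. KANN, "On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems", *Theoretical Computer Science*, **209**, 1998, 237-260.

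[2] ARORA, S., L. BABAI, J. STERN AND Z. SWEEDYK, "The hardness of approximate optima in lattices, codes, and systems of linear equations", *Journal of Computer and System Sciences*, **54**, 1997, 317-331.

[3] BERMAN, P. AND M. KARPINSKI, "Approximating minimum unsatisfiability of linear equations", *Proceedings of SODA*, 2002.

[4] BHATTIPROLU, V., V. GURUSWAMI, E. LEE AND X. REN, "Inapproximability of finding sparse vectors in codes, subspaces, and lattices", arXiv:2410.02636.

[5] BOVEROUX, L., M. CARVALHO, A. LODI AND Q. LOUVEAUX, "On the complexity of linear programs with parametric constraint matrices", arXiv:2610.20422, 2026.

[6] CHALERMSOOK, P., B. LAEKHANUKIT AND D. NANONGKAI, "Independent set, induced matching, and pricing: connections and tight (subexponential time) approximation hardnesses", *Proceedings of FOCS*, 2013.

[7] DEPETRINI, D. AND M. LOCATELLI, "Approximation of linear fractional-multiplicative problems", *Mathematical Programming*, **128**, 2011, 437-443.

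[8] ESMER, B. C., A. KULIK, D. MARX, D. NEUEN AND R. SHARMA, "Optimally repurposing existing algorithms to obtain exponential-time approximations", *Proceedings of SODA*, 2024.

[9] GURUSWAMI, V. AND A. RUDRA, "Better binary list decodable codes via multilevel concatenation", *IEEE Transactions on Information Theory*, **55**, 2009, 19-26.

[10] IMPAGLIAZZO, R. AND R. PATURI, "On the complexity of k-SAT", *Journal of Computer and System Sciences*, **62**, 2001, 367-375.

[11] MARX, D., "Completely inapproximable monotone and antimonotone parameterized problems", *Journal of Computer and System Sciences*, **79**, 2013, 144-151.

[12] MATSUI, T., "NP-hardness of linear multiplicative programming and related problems", *Journal of Global Optimization*, **9**, 1996, 113-119.

[13] OETTLI, W. AND W. PRAGER, "Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides", *Numerische Mathematik*, **6**, 1964, 405-409.

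[14] POLISHCHUK, A. AND D. A. SPIELMAN, "Nearly-linear size holographic proofs", *Proceedings of STOC*, 1994.

[15] SERAFINI, P., "Linear programming with variable matrix entries", *Operations Research Letters*, **33**, 2005, 165-170.

[16] UMANS, C., "Hardness of approximating $\Sigma_2^p$ minimization problems", *Proceedings of FOCS*, 1999.
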